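# A Short Proof of the Minimax Theorem for the Large-Scale Matrix Linear Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix linear regression relates a matrix response to a large number of predictors, few of which are active. The main result of Hao, Qu, Kong, Sun and Zhu (2021) is that sparsity-restricted least squares attains the minimax rate in this model. We give an elementary, self-contained proof with explicit constants. The lower bound follows by deleting one active predictor, completing a square and summing over supports. It uses no packing set, information inequality or tail estimate. The upper bound follows from one Gaussian integral. The proof determines the minimax rate for every nonsingular error covariance. It thereby gives the published upper bound with a better probability, and the published lower bound in every regime in which it is true. For independent errors, the constants in that lower bound cannot be uniform in the size of the response.

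**Keywords:** Constrained risk inequality, Group sparsity, Matrix linear regression, Minimax rate, Variable selection

## 1. Introduction

In imaging genetics, an image recorded for each subject is regressed on many genetic markers (Kong et al., 2020). For a $p\times q$ response, $d$ predictors and $n$ subjects, Hao et al. (2021) studied least squares under the constraint that at most $\tau$ coefficient matrices are nonzero. Their minimax theorem consists of an upper bound (their Theorem 4) and a lower bound (their Theorem 5), both of order $\{\tau\log(d/\tau)/n\}^{1/2}$ per entry of the response. The first is proved by applying a maximal inequality of Raskutti et al. (2011) to each entry. The second uses a Varshamov–Gilbert packing and a multiple testing theorem.

Lower bounds are the less elementary half of this theory, and several proofs are known. Raskutti et al. (2011), Candès and Davenport (2013) and Rigollet and Hütter (2023) combine a packing of sparse vectors with Fano's inequality. The shortest earlier proof for regression that we know is due to Duchi and Wainwright (2013); see also Scarlett and Cevher (2019). It avoids packing, but needs a generalized Fano inequality, a bound on mutual information and an estimate of the size of a Hamming ball. Another approach, following Assouad (1983), tests one coordinate at a time under a Bernoulli prior (Arias-Castro et al., 2013; Butucea et al., 2018; see also Ndaoud, 2018). That prior puts mass outside the sparse class, so the argument needs a binomial tail correction. Butucea et al. (2023) avoid the correction by analyzing Bayes selectors for uniform and block priors, in a model with independent coordinates and Hamming loss.

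We instead compare supports of size $\tau$ with supports of size $\tau-1$. An accurate estimator must be large at an active predictor. By a change of measure, it is then sometimes large there after that predictor has been deleted. Each smaller support accumulates such errors from $d-\tau+1$ predictors, and this count produces the logarithm. The argument is simpler than those above in three respects: (i) its only combinatorial input is the ratio of two consecutive binomial coefficients; (ii) its only probabilistic input is the second moment of a Gaussian likelihood ratio; and (iii) it bounds the expected norm directly for all $1\le\tau\le d/2$, with no reduction to testing and no remainder term.

The change of measure is the idea of the constrained risk inequality of Brown and Low (1996), which Duchi and Ruan (2018) extended to general losses. Summing over neighboring parameters is Assouad's idea. Our contribution is their combination across two sparsity levels in Proposition 1, which we have not found in the literature. For the upper bound we use the standard projection argument (see Rigollet and Hütter, 2023), with an exact integral in place of a covering argument, and claim no new idea.

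Section 2 describes the model and states the deletion inequality. Section 3 gives the results and their exact relation to those of Hao et al. (2021). Appendix A contains all proofs, none of which relies on a result from the works cited.

## 2. Methods

We first fix notation and then state the inequality behind the lower bounds.

### 2.1 Sparsity-restricted least squares

The model is $Y_i=\sum_{j=1}^d x_{ij}B_j^\star+U_i$ for $i=1,\dots,n$, where $Y_i$, $B_j^\star$ and $U_i$ are $p\times q$ matrices. Put $m=pq$ and write each of these matrices as a row of length $m$. The model becomes

$$Y=XB^\star+U,\qquad X\in\mathbb R^{n\times d},\quad B^\star\in\mathbb R^{d\times m}. \tag{1}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, which this rearrangement preserves. The design $X$ is fixed. A random design independent of $U$ is handled by conditioning.

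Let $\mathcal B_\tau$ be the set of $d\times m$ matrices with at most $\tau$ nonzero rows. The *sparsity-restricted least squares* estimator $\hat B$ is any minimizer of $\|Y-XB\|$ over $\mathcal B_\tau$. The index sets of the nonzero rows of $B^\star$ and $\hat B$ are $\mathcal M^\star$ and $\hat{\mathcal M}$. The covariance matrix of a row of $U$ is $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and orthonormal eigenvectors $u_1,\dots,u_m$.

### 2.2 A deletion inequality

Let $V_1,\dots,V_N$ be nonzero, mutually orthogonal $d\times m$ matrices. For $S\subseteq\{1,\dots,N\}$, put $B_S=\sum_{j\in S}V_j$, and let $E_S$ denote expectation when $B^\star=B_S$.

**Proposition 1** Let the rows of $U$ be independent $N(0,\Sigma)$ vectors with $\Sigma$ nonsingular. Let $1\le k\le N$ and $c=(N-k+1)/k$. Suppose that

$$\exp\big(\|XV_j\Sigma^{-1/2}\|^2\big)\le 2c\quad\text{for all } j, \tag{2}$$

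and that $\|B_S\|\le L$ whenever $|S|\le k$. Then every estimator $\tilde B$ satisfies

$$\max_{|S|\le k}E_S\|\tilde B-B_S\|\ \ge\ \frac{H}{4L},\qquad\text{where } H=\frac kN\sum_{j=1}^N\|V_j\|^2. \tag{3}$$

Here $H$ is the average of $\|B_S\|^2$ over sets of size $k$. If all $V_j$ have the same norm, we can take $L^2=H$. The proposition then says that the worst expected error is at least a quarter of the norm of the signal.

## 3. Theoretical Properties

We first record a screening result that comes from the same calculation as the upper bound, and then turn to the minimax theorem.

### 3.1 Variable Selection Properties

We use two conditions.

(E) Each column of $U$ has independent, identically distributed centered normal entries, with variance in $(\sigma^{-2},\sigma^2)$.

(S) For positive constants $\omega,\delta,\kappa_0$, every nonzero row of $B^\star$ has norm at least $m^{1/2}\omega n^{-\delta}$. Moreover, $\lambda_{\min}(X_{\mathcal M}^\top X_{\mathcal M}/n)\ge\kappa_0^2$ whenever $\mathcal M\supseteq\mathcal M^\star$ and $|\mathcal M|\le2\tau$, where $X_{\mathcal M}$ consists of the columns indexed by $\mathcal M$.

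Condition (E) is part of Condition (C7) of Hao et al. (2021) and permits any dependence between columns. Condition (S) follows, for large $n$, from their (C4) and (C5).

**Theorem 1** Under (E) and (S), if $|\mathcal M^\star|\le\tau\le d$, then

$$pr(\mathcal M^\star\subseteq\hat{\mathcal M})\ge1-2d^\tau\exp\Big(-\frac{\kappa_0^2\omega^2}{16\sigma^2}\,n^{1-2\delta}\Big).$$

This implies the sure screening bound in their Theorem 2. It removes the factor $\tau pq$ and the second error term there, and has a larger power of $n$ in the exponent.

### 3.2 Minimax Rates of Estimation

Throughout this subsection, $1\le\tau\le d/2$ and $\ell=\log(d/\tau)$. We need two further assumptions.

(A) There are constants $0<\kappa_1\le\kappa_2$ such that $\kappa_1\|B\|\le n^{-1/2}\|XB\|\le\kappa_2\|B\|$ for all $B\in\mathcal B_{2\tau}$.

(G) The rows of $U$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ is nonsingular.

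Assumption (A) is that of Hao et al. (2021). Together, (E) and (G) are their Condition (C7), which they describe as a multivariate normal condition. Define

$$\rho=\sigma\Big(\frac{\tau\ell}{n}\Big)^{1/2},\qquad \psi=\Big\{\frac{\tau(\operatorname{tr}\Sigma+\lambda_1\ell)}{nm}\Big\}^{1/2}.$$

The first quantity is their rate. The second will be shown to be the rate for a given $\Sigma$.

**Theorem 2** (Upper Bounds) Suppose that (A) holds.

(i) Under (E), with probability at least $1-e^{-\tau\ell}$, simultaneously for all $B^\star\in\mathcal B_\tau$,

$$\frac{\kappa_1}{\sqrt m}\|\hat B-B^\star\|\le\frac1{\sqrt{nm}}\|X(\hat B-B^\star)\|\le9\rho .$$

(ii) Under (G), for all $B^\star\in\mathcal B_\tau$,

$$\frac{\kappa_1}{\sqrt m}E\|\hat B-B^\star\|\le\frac1{\sqrt{nm}}E\|X(\hat B-B^\star)\|\le7\psi .$$

Part (i) gives both assertions of their Theorem 4, with $c_3=9/\kappa_2$, $c_6=9\kappa_2$ and $c_4=c_5=c_7=c_8=1$ in their notation. It also removes the factor $pq$ from the failure probability and the restriction $d\ge4\tau$ from the prediction bound.

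For the lower bounds, take infima over all estimators and define

$$R_{\rm est}=\inf_{\tilde B}\sup_{B^\star\in\mathcal B_\tau}\frac{E\|\tilde B-B^\star\|}{\sqrt m},\qquad R_{\rm pred}=\inf_{\tilde B}\sup_{B^\star\in\mathcal B_\tau}\frac{E\|X(\tilde B-B^\star)\|}{\sqrt{nm}}.$$

**Theorem 3** (Lower Bounds) Under (A) and (G),

$$R_{\rm est}\ge\frac{\psi}{11\kappa_2},\qquad R_{\rm pred}\ge\frac{\kappa_1\psi}{22\kappa_2}.$$

Thus $\hat B$ is minimax for both losses and for each $\Sigma$, up to a factor depending only on $\kappa_2/\kappa_1$. For independent errors of equal variance, $\psi$ is the familiar group-sparse rate (Lounici et al., 2011; Lim and Kolar, 2026).

Theorem 5 of Hao et al. (2021) asserts that both risks are at least a constant times $\rho$, without specifying what the constants may depend on. The next result settles this. We regard $\sigma,\kappa_1,\kappa_2$ as fixed and put

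$$\gamma=\frac\psi\rho=\Big(\frac{\lambda_1+\operatorname{tr}\Sigma/\ell}{m\sigma^2}\Big)^{1/2}.$$

**Corollary 1** Under (A), (E) and (G),

$$R_{\rm est}\ge\frac{c_9\sigma\kappa_2}{\kappa_1}\Big(\frac{\tau\ell}n\Big)^{1/2},\qquad R_{\rm pred}\ge\frac{c_{10}\sigma}{\kappa_2}\Big(\frac{\tau\ell}n\Big)^{1/2} \tag{4}$$

with $c_9=\gamma\kappa_1/(11\kappa_2^2)$ and $c_{10}=\gamma\kappa_1/22$. Furthermore:

(i) For every admissible $\Sigma$, we have $\gamma\ge\sigma^{-2}(1/m+1/\ell)^{1/2}$. Hence, for given $pq$, (4) holds with constants independent of $n,d,\tau$ and $\Sigma$.

(ii) For every $m$, some admissible $\Sigma$ has $\gamma\ge1/2$. Hence, if the suprema also range over the admissible error laws, (4) holds with constants independent of $n,d,\tau,p$ and $q$.

(iii) Over any family of models, either inequality in (4) holds with a common positive constant if and only if $\gamma$ is bounded away from zero on that family.

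**Remark 1** *The inequalities (4) are those of their Theorem 5, and part (iii) shows that we obtain uniform constants whenever such constants exist. They do not always exist. Take $d=m=n$, $X=\sqrt nI_n$, $\tau=1$, $\Sigma=I_m$ and $\sigma=2$. All assumptions hold, but $\gamma^2=(1/n+1/\log n)/4\to0$. In the original proof, the dependence on $pq$ enters through the small constant chosen between their (A.14) and (A.15).*

## Appendix A: Proofs

**Proof of Proposition 1.** Projection onto the ball of radius $L$ about zero does not increase the distance to any $B_S$ with $|S|\le k$. We may therefore assume $\|\tilde B\|\le L$. Let $r$ be the left side of (3), and put $z_j=\langle\tilde B,V_j\rangle/\|V_j\|$. For $|S|=k$ and $|T|=k-1$,

$$\|B_S\|^2-\sum_{j\in S}\|V_j\|z_j=\langle B_S-\tilde B,B_S\rangle\le L\|\tilde B-B_S\|, \tag{A.1}$$

$$\sum_{j\notin T}z_j^2\le L\|\tilde B-B_T\|. \tag{A.2}$$

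Indeed, by orthogonality the sum in (A.2) is at most both $\|\tilde B\|^2\le L^2$ and $\|\tilde B-B_T\|^2$, and hence at most their geometric mean.

Let $j\in S$ and $T=S\setminus\{j\}$. When $B^\star=B_T$, the likelihood ratio of $B_S$ to $B_T$ is $\Lambda=\exp(a\xi-a^2/2)$, where $\xi$ is standard normal and $a=\|XV_j\Sigma^{-1/2}\|$. Thus $E_T\Lambda^2=e^{a^2}\le2c$. The inequality $xy\le x^2/(4c)+cy^2$ gives

$$E_S(\|V_j\|z_j)=E_T(\|V_j\|\Lambda\cdot z_j)\le\tfrac12\|V_j\|^2+c\,E_Tz_j^2 .$$

Taking expectations in (A.1), we obtain

$$\tfrac12\|B_S\|^2\le Lr+c\sum_{j\in S}E_{S\setminus\{j\}}z_j^2 .$$

Now sum over all $S$ of size $k$. Each pair $(T,j)$ with $|T|=k-1$ and $j\notin T$ occurs exactly once. By (A.2) and the identity $c\binom N{k-1}=\binom Nk$,

$$\frac H2\binom Nk\le\binom NkLr+c\binom N{k-1}Lr=2\binom NkLr .$$

This is (3). ∎

Theorems 1 and 2 use two common facts. Put $\Delta=\hat B-B^\star$, and let $P_S$ be the orthogonal projection onto the span of the columns of $X$ indexed by $S$. Since $B^\star$ is feasible, $\|U-X\Delta\|^2\le\|U\|^2$. For $S\supseteq\mathcal M^\star\cup\hat{\mathcal M}$, this reads $\|X\Delta\|^2\le2\langle P_SU,X\Delta\rangle$, so

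$$\|X\Delta\|\le2\|P_SU\|. \tag{A.3}$$

Next, let $|S|\le2\tau$ and $g\sim N(0,I_n)$. Then $\|P_Sg\|^2$ is chi-square with at most $2\tau$ degrees of freedom. For $0\le x\le1$,

$$E\exp(x\|P_Sg\|^2/4)\le(1-x/2)^{-\tau}\le2^{\tau x}, \tag{A.4}$$

because the convex function $2^{-x}$ lies below its chord $1-x/2$. Under (E), the columns of $U$ are $\sigma_hg_h$, where $g_h\sim N(0,I_n)$ and $\sigma_h\le\sigma$. Hence $\|P_SU\|^2/(m\sigma^2)$ is at most the average of the $m$ variables $\|P_Sg_h\|^2$. Convexity of the exponential and (A.4) give $E\exp\{\|P_SU\|^2/(4m\sigma^2)\}\le2^\tau$. By Markov's inequality,

$$pr\big(\|P_SU\|^2\ge4m\sigma^2t\big)\le2^\tau e^{-t}\qquad(t>0). \tag{A.5}$$

**Proof of Theorem 1.** If $\hat{\mathcal M}$ misses an active row, then (S) gives $\|X\Delta\|^2\ge n\kappa_0^2\|\Delta\|^2\ge m\kappa_0^2\omega^2n^{1-2\delta}$. By (A.3), the event in (A.5) then occurs with $t=\kappa_0^2\omega^2n^{1-2\delta}/(16\sigma^2)$ for some $S=\mathcal M^\star\cup\mathcal M$ with $|\mathcal M|=\tau$. A union bound finishes the proof, since $\binom d\tau2^\tau\le d^\tau2^\tau/\tau!\le2d^\tau$. ∎

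**Proof of Theorem 2.** The first inequality in each part follows from (A), since $\Delta\in\mathcal B_{2\tau}$. Let $W=\max_{|S|=2\tau}\|P_SU\|^2$, which does not depend on $B^\star$. By (A.3), $\|X\Delta\|^2\le4W$. Since $e^2/4<2\le d/\tau$, the number of sets in the maximum is

$$\binom d{2\tau}\le\Big(\frac{ed}{2\tau}\Big)^{2\tau}\le e^{3\tau\ell}.$$

For (i), take $t=5\tau\ell$ in (A.5). Then

$$pr(W\ge20m\sigma^2\tau\ell)\le e^{3\tau\ell}\,2^\tau e^{-5\tau\ell}\le e^{-\tau\ell}.$$

Outside this event, $\|X\Delta\|^2\le80nm\rho^2$ for all $B^\star\in\mathcal B_\tau$.

For (ii), the vectors $g_h=\lambda_h^{-1/2}Uu_h$ are independent $N(0,I_n)$, and $\|P_SU\|^2=\sum_h\lambda_h\|P_Sg_h\|^2$. Jensen's inequality and (A.4) with $x=\lambda_h/\lambda_1$ give

$$\exp\Big(\frac{EW}{4\lambda_1}\Big)\le\sum_{|S|=2\tau}E\exp\Big(\frac{\|P_SU\|^2}{4\lambda_1}\Big)\le e^{3\tau\ell}\,2^{\tau\operatorname{tr}\Sigma/\lambda_1}.$$

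Thus $EW\le12nm\psi^2$, and $(E\|X\Delta\|)^2\le4EW\le48nm\psi^2$. ∎

**Proof of Theorem 3.** Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. For $t>1$, the matrices

$$V_{jh}(t)=\Big(\frac{\lambda_h\log t}{n\kappa_2^2}\Big)^{1/2}e_ju_h^\top\qquad(1\le j\le d,\ 1\le h\le m)$$

are mutually orthogonal. Assumption (A) gives $\|Xe_j\|^2\le n\kappa_2^2$, so $\exp(\|XV_{jh}(t)\Sigma^{-1/2}\|^2)\le t$. We apply Proposition 1 to two families.

First take $V_{j1}(d/\tau)$ for $1\le j\le d$, with $N=d$ and $k=\tau$. Condition (2) holds because $d/\tau\le2(d-\tau+1)/\tau$. We may take $L^2=H=\tau\lambda_1\ell/(n\kappa_2^2)$, and the bound in (3) is $L/4$.

Next take $V_{jh}(2)$ for $1\le j\le\tau$ and $1\le h\le m$, with $N=\tau m$ and $k=\lceil N/2\rceil$. Condition (2) holds because $c\ge1$. We may take $L^2=\tau\operatorname{tr}\Sigma\,\log2/(n\kappa_2^2)$, the sum of all the squared norms. Then $H\ge L^2/2$, and the bound in (3) is at least $L/8$.

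Let $\mathcal F$ be the finite set of all $B_S$ with $|S|\le k$ from the two families. Each has at most $\tau$ nonzero rows, so $\mathcal F\subset\mathcal B_\tau$. For any estimator, let $r=\max_{B^\star\in\mathcal F}E\|\tilde B-B^\star\|$. The two bounds give

$$m\psi^2=\frac{\tau\lambda_1\ell}n+\frac{\tau\operatorname{tr}\Sigma}n\le\Big(16+\frac{64}{\log2}\Big)\kappa_2^2r^2\le(11\kappa_2r)^2. \tag{A.6}$$

This proves the estimation bound.

For prediction, given $\tilde B$, let $\bar B$ minimize $\|X(\tilde B-B)\|$ over $B\in\mathcal F$. For $B^\star\in\mathcal F$, Assumption (A) and the triangle inequality give

$$\sqrt n\,\kappa_1\|\bar B-B^\star\|\le\|X(\bar B-B^\star)\|\le2\|X(\tilde B-B^\star)\| .$$

Applying (A.6) to $\bar B$ proves the prediction bound. ∎

**Proof of Corollary 1.** Substituting $\psi=\gamma\rho$ in Theorem 3 gives (4). Part (i) follows from $\lambda_1\ge\operatorname{tr}\Sigma/m\ge\sigma^{-2}$.

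For (ii), choose $s$ with $\max(\sigma^{-2},\sigma^2/2)<s<\sigma^2$, and let $\Sigma=s(I_m+\mathbf 1\mathbf 1^\top)/2$, where $\mathbf 1$ is the vector of ones. This matrix is nonsingular with diagonal entries $s$, and $\lambda_1=s(m+1)/2\ge m\sigma^2/4$. Hence $\gamma\ge1/2$.

In (iii), sufficiency follows from (4). Necessity follows from Theorem 2(ii), which gives $R_{\rm est}\le7\gamma\rho/\kappa_1$ and $R_{\rm pred}\le7\gamma\rho$. ∎
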